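\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Elementary Energy Analysis of Nesterov's ODE in $N$-Player Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Paek's spectral characterization of Nesterov's ODE in quadratic games. According to this theorem, a single eigenvalue of the pseudo-gradient matrix $G$ outside $\R_{\ge0}$ makes almost every trajectory grow exponentially, whereas a diagonalizable $G$ with spectrum in $\R_{\ge0}$ yields convergence at rate $O(t^{-3/2})$.

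The original proof relies on the asymptotics of Bessel, modified Bessel, and Hankel functions. We instead differentiate two quadratic forms and check whether one of them ever becomes positive. This treats positive, negative, and non-real eigenvalues together, and uses only calculus and linear algebra. It retains the decay rate, the exact modal growth rate, and the explicit transient bound.
\end{abstract}

\section{Introduction}
Su, Boyd, and Cand\`es \cite{su2016} modeled Nesterov's accelerated gradient descent (NAGD) \cite{nesterov1983} by the equation
\[
\ddot X+\frac3t\dot X+\nabla f(X)=0 .
\]
In a quadratic game, the role of $\nabla f$ is played by a linear map $G$ that need not be symmetric. Paek \cite{paek2026} proved that the resulting dynamics are exponentially unstable unless the spectrum of $G$ is real and nonnegative. He also proved convergence for diagonalizable $G$ with such a spectrum.

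His proof solves each modal equation in special functions and quotes their behavior at infinity. The theorem, however, concerns only the \emph{size} of a mode. This paper shows that two first-order differential inequalities determine that size.

\subsection{Contributions}
We prove \cite[Theorem~3]{paek2026} in full, together with the rates that accompany it there. The one analytic step is a dichotomy (Lemma~\ref{lem:dichotomy}): a mode with eigenvalue $\lambda\ne0$ either is $O(t^{-3/2})$ or grows like $t^{-3/2}e^{|\im\sqrt\lambda|t}$. Its proof needs no special functions, asymptotic expansions, or integral equations. The same computation exhibits a real initial condition that grows, so the almost-everywhere statement also needs no distinction between real and non-real eigenvalues.

\subsection{Related Work}
The closest work is \cite{paek2026}, which extends the Bessel function treatment of symmetric matrices in \cite{su2016}. It uses the expansions \cite{olver2010} of $J_1,Y_1$ for $\lambda>0$, of $I_1,K_1$ for $\lambda<0$, and of $H_1^{(1)},H_1^{(2)}$ for $\lambda\notin\R$. We replace that part. The projection onto left eigenvectors, the zero mode, and the transient bound are already elementary in \cite{paek2026}; we keep those arguments and prove them again here. Earlier, Ochoa, Abdelgalil, and Poveda \cite{ochoa2025} used averaging to obtain instability for a class of linear fields whose symmetric part has commensurate frequencies and a repeated eigenvalue.

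A textbook alternative to Bessel functions is to pass to Liouville normal form and apply Levinson's theorem \cite{levinson1948,eastham1989}. Stepin \cite{stepin2024} compares several asymptotic integration methods for equations in that form, including ones based on Lyapunov-type functions and the retraction principle. This route moves the work into a theorem that constructs solutions with prescribed behavior at infinity. Our argument needs no such construction.

The tools we use are classical. For $\lambda>0$, our energy estimate is the standard Gronwall argument for an oscillator with an integrable perturbation \cite{bellman1953}. The form $W$ below is an instability function in the sense of Chetaev \cite{chetaev1934}, and its derivative is an instance of the Green identity used in Weyl's theory \cite{weyl1910}. What we add is the observation that these two estimates together prove the whole theorem, with sharp rates.

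\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. The dichotomy is proved in Section~\ref{sec:modal}, and the theorem is deduced in Section~\ref{sec:main}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} contains closing comments. The appendices give two refinements that the main proof does not use.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We use $\|\cdot\|$ for the Euclidean norm and its operator norm, $\N(G)$ for the kernel of $G$, and $\kappa(P)=\|P\|\|P^{-1}\|$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants for all large $t$. Constants in $\asymp$ and $O(\cdot)$ may depend on the solution.

To \emph{integrate} an inequality $\dot f\le gf$ is to conclude that $f(t)\le f(T)\exp\int_T^t g$ for $t\ge T$. This holds because $f(t)\exp(-\int_T^t g)$ is nonincreasing. The same applies with both inequalities reversed.

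\subsection{Quadratic Games and the Pseudo-Gradient}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\R$ and pays a quadratic function of $x\in\R^N$. Differentiating each cost in its owner's variable gives an affine map, the pseudo-gradient. As in \cite{paek2026}, we assume that it has a zero and place that zero at the origin. The map is then $x\mapsto Gx$ with $G\in\R^{N\times N}$. No other property of the game is used.

\subsection{NAGD Game Dynamics}
Fix $t_0>0$ and consider
\begin{equation}
\ddot x+\frac3t\dot x+Gx=0,\qquad t\ge t_0. \label{eq:game}
\end{equation}
Each initial condition $(x(t_0),\dot x(t_0))\in\R^{2N}$ determines a unique solution on $[t_0,\infty)$, which depends linearly on it.

\section{Modal Decomposition and Energy Estimates}
\label{sec:modal}

\subsection{Eigenvector Projection}
If $w\in\C^N\setminus\{0\}$ and $w^*G=\lambda w^*$, then multiplying \eqref{eq:game} by $w^*$ shows that $y=w^*x$ obeys
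\begin{equation}
\ddot y+\frac3t\dot y+\lambda y=0. \label{eq:modal}
\end{equation}
Choose $\mu\in\C$ with
\[
\mu^2=-\lambda,\qquad \beta:=\re\mu\ge0 .
\]
Then $\beta=|\im\sqrt\lambda|$, and $\beta>0$ exactly when $\lambda\notin\R_{\ge0}$.

\subsection{Asymptotic Behavior}
\begin{lemma}[Modal dichotomy]
\label{lem:dichotomy}
Let $\lambda\in\C\setminus\{0\}$. Every complex solution of \eqref{eq:modal} satisfies one of the following:
\begin{enumerate}
\item[(i)] $|y(t)|+|\dot y(t)|=O(t^{-3/2})$;
\item[(ii)] $\beta>0$ and $|y(t)|\asymp t^{-3/2}e^{\beta t}$.
\end{enumerate}
If $\beta>0$, $y(t_0)\neq0$, and $\dot y(t_0)=0$, then (ii) holds.
\end{lemma}

\begin{proof}
The function $u=t^{3/2}y$ satisfies
\[
\ddot u=(\mu^2+q)u,\qquad q(t)=\frac{3}{4t^2},
\]
and $q$ is nonnegative and integrable on $[t_0,\infty)$. Put
\[
E=|\dot u|^2+|\mu u|^2,\qquad W=2\re(\mu u\overline{\dot u}),
\]
so that $W\le2|\mu u||\dot u|\le E$. Since $\re(\mu\bar\mu^2)=\beta|\mu|^2$ and $\mu^2+|\mu|^2=2\beta\mu$, differentiation gives
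\begin{align}
\dot W&=2\re\bigl(\mu|\dot u|^2+\mu(\bar\mu^2+q)|u|^2\bigr)\ge2\beta E, \label{eq:W}\\
\dot E&=2\re\bigl((\mu^2+|\mu|^2+q)u\overline{\dot u}\bigr)\le2\beta W+\frac{q}{|\mu|}E. \label{eq:E}
\end{align}

\emph{Suppose $\beta W(t)\le0$ for all $t\ge t_0$.} Then $\dot E\le qE/|\mu|$, so $E$ is bounded. Hence $u$ and $\dot u$ are bounded. As $y=t^{-3/2}u$ and $\dot y=t^{-3/2}(\dot u-\frac{3}{2t}u)$, we obtain (i).

\emph{Suppose $\beta W(T)>0$ for some $T\ge t_0$.} Then $\beta>0$ and $W(T)>0$. Inserting $W\le E$ in \eqref{eq:W} and \eqref{eq:E} gives $\dot W\ge2\beta W$ and $\dot E\le(2\beta+q/|\mu|)E$. Integrating, we find $c_1,c_2>0$ with
\[
c_1e^{2\beta t}\le W(t)\le E(t)\le c_2e^{2\beta t},\qquad t\ge T.
\]
Because $W\le2|\mu u||\dot u|$ and $|\dot u|\le\sqrt E$,
\[
\frac{W}{2\sqrt E}\le|\mu u|\le\sqrt E,\qquad t\ge T.
\]
Thus $|u|\asymp e^{\beta t}$, which is (ii).

Finally, $\dot y(t_0)=0$ gives $\dot u(t_0)=\frac{3}{2t_0}u(t_0)$, and so $W(t_0)=3\beta|u(t_0)|^2/t_0$. If $\beta>0$ and $y(t_0)\ne0$, the second case applies with $T=t_0$.
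\end{proof}

\subsection{Null Modes and Transients}
\begin{lemma}[Nonnegative eigenvalues]
\label{lem:transient}
Let $y$ solve \eqref{eq:modal}, and let $t\ge t_0$. If $\lambda=0$, then
\begin{equation}
y(t)=y(t_0)+\frac{t_0}{2}\Bigl(1-\frac{t_0^2}{t^2}\Bigr)\dot y(t_0). \label{eq:null}
\end{equation}
If $\lambda>0$, then $|y(t)|\le|y(t_0)|+\lambda^{-1/2}|\dot y(t_0)|$.
\end{lemma}

\begin{proof}
For $\lambda=0$, the quantity $t^3\dot y$ is constant, and one integration yields \eqref{eq:null}. For $\lambda>0$, the function $|y|^2+|\dot y|^2/\lambda$ has derivative $-6|\dot y|^2/(\lambda t)\le0$, so its value at $t_0$ bounds $|y(t)|^2$.
\end{proof}

\section{Main Results}
\label{sec:main}

\subsection{General Pseudo-Gradient}
\begin{theorem}[Paek's characterization, with rates]
\label{thm:main}
Consider \eqref{eq:game} with any $G\in\R^{N\times N}$.
\begin{enumerate}
\item[(a)] Let $\lambda\notin\R_{\ge0}$ be an eigenvalue of $G$ with left eigenvector $w$, and put $\beta=|\im\sqrt\lambda|>0$. For all initial conditions outside a proper linear subspace of $\R^{2N}$, hence for Lebesgue-almost all of them,
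\[
\|w\|\,\|x(t)\|\ge|w^*x(t)|\asymp t^{-3/2}e^{\beta t}.
\]
In particular, $\|x(t)\|\to\infty$ exponentially.
\item[(b)] Let $G=P\Lambda P^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and all $\lambda_i\ge0$. Every solution has a limit $x^\infty\in\N(G)$, with
\[
\|x(t)-x^\infty\|+\|\dot x(t)\|=O(t^{-3/2})
\]
and
\begin{equation}
\sup_{t\ge t_0}\|x(t)\|\le\kappa(P)\bigl(\|x(t_0)\|+C\|\dot x(t_0)\|\bigr). \label{eq:bound}
\end{equation}
Here $C$ is the largest of $t_0/2$ and the numbers $\lambda_i^{-1/2}$ with $\lambda_i>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $S$ be the set of initial conditions for which $w^*x(t)\to0$. It is a linear subspace of $\R^{2N}$. Outside $S$, alternative (i) of Lemma~\ref{lem:dichotomy} fails for $y=w^*x$, so (ii) holds. To see that $S$ is proper, take a standard basis vector $e_j$ with $w^*e_j\ne0$. The last assertion of the lemma shows that $(e_j,0)\notin S$.

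For (b), the coordinates $y_i$ of $y=P^{-1}x$ solve \eqref{eq:modal} with $\lambda=\lambda_i$. If $\lambda_i>0$, then $\beta=0$, and Lemma~\ref{lem:dichotomy} leaves only alternative (i). If $\lambda_i=0$, then \eqref{eq:null} shows that $y_i$ is within $O(t^{-2})$ of a limit and that $\dot y_i=O(t^{-3})$. Hence $y-y^\infty$ and $\dot y$ are $O(t^{-3/2})$ for some $y^\infty$ with $\Lambda y^\infty=0$. The convergence claim follows with $x^\infty=Py^\infty$.

Lemma~\ref{lem:transient} gives $|y_i(t)|\le|y_i(t_0)|+C|\dot y_i(t_0)|$ for each $i$, so $\|y(t)\|\le\|y(t_0)\|+C\|\dot y(t_0)\|$. Changing variables back to $x$ costs a factor $\|P\|\|P^{-1}\|$, which proves \eqref{eq:bound}.
\end{proof}

\begin{remark}[Other damping coefficients]
For damping $r/t$ with $r\ge2$, the substitution $u=t^{r/2}y$ gives $q=r(r-2)/(4t^2)$, which is again nonnegative and integrable. A start from rest has $W(t_0)=r\beta|u(t_0)|^2/t_0$. Lemma~\ref{lem:dichotomy} and Theorem~\ref{thm:main}(a) therefore hold with $t^{-r/2}$ in place of $t^{-3/2}$, by the same proof.
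\end{remark}

\begin{remark}[Small eigenvalues]
The constant $C$ above is the one in \cite{paek2026}, and it blows up as a positive eigenvalue tends to zero. Appendix~\ref{app:constant} shows that \eqref{eq:bound} in fact holds with $C=t_0/2$.
\end{remark}

\subsection{Symmetric and Normal Pseudo-Gradient}
Symmetric and normal matrices are unitarily diagonalizable. For them, Theorem~\ref{thm:main} covers every possible spectrum, and $\kappa(P)=1$ is available in \eqref{eq:bound}. Since growing solutions can be rescaled to have arbitrarily small initial data, this includes \cite[Theorems~1 and~2]{paek2026}. The growth rates in \cite[Corollaries~3 and~4]{paek2026} follow from $2\beta^2=|\mu|^2+\re(\mu^2)=|\lambda|-\re\lambda$.

\section{Example}
\label{sec:example}
One of the matrices simulated in \cite{paek2026} is $G=\left[\begin{smallmatrix}6&1.5\\-1.5&6\end{smallmatrix}\right]$. Here $y=x_1+ix_2$ solves \eqref{eq:modal} with $\lambda=6-1.5i$, and $|y|=\|x\|$. By Lemma~\ref{lem:dichotomy}, \emph{every} trajectory released from rest away from the origin satisfies
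\[
\|x(t)\|\asymp t^{-3/2}e^{\beta t},\qquad \beta=\sqrt{\tfrac12\bigl(\sqrt{38.25}-6\bigr)}\approx0.30 .
\]
This agrees with the exponent reported there.

\section{Conclusion}
\label{sec:conclusion}
The spectral characterization of NAGD in quadratic games follows from the two inequalities \eqref{eq:W} and \eqref{eq:E}. A mode with $\lambda\ne0$ decays if $\beta W$ never becomes positive, and it grows at the exact rate $\beta$ otherwise. Bessel functions still provide closed-form solutions, but the theorem and its rates do not require them. As in \cite{paek2026}, non-diagonalizable matrices with spectrum in $\R_{\ge0}$ are outside the scope of the theorem.

\section*{Use of Generative AI}
The proofs and the text of this paper were produced by Anthropic's Claude.

\appendices
\section{The Exceptional Modal Data}
\label{app:exceptional}
The main proof needs only that the non-growing data form a proper subspace. The form $W$ also recovers the finer description given in \cite[Lemma~3]{paek2026}.

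\begin{lemma}[Exceptional line]
Let $\lambda\notin\R_{\ge0}$. The data $(y(t_0),\dot y(t_0))\in\C^2$ leading to alternative (i) of Lemma~\ref{lem:dichotomy} form a complex line $S_\lambda$. The intersection $S_\lambda\cap\R^2$ is a real line if $\lambda<0$, and is $\{0\}$ if $\lambda\notin\R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dichotomy} and its proof, $S_\lambda$ is a proper subspace and consists of the data with $W\le0$ on $[t_0,\infty)$. For $T\ge t_0$, let $K_T$ be the compact set of unit data with $W(T)\le0$. It is nonempty, because the single linear condition $u(T)=0$ has a nonzero solution in $\C^2$. By \eqref{eq:W}, $W$ is nondecreasing, so $K_T$ shrinks as $T$ increases. These sets therefore have a common point, and $\dim S_\lambda=1$.

If $\lambda<0$, then $S_\lambda$ is invariant under conjugation, so it is spanned by a real vector.

If $\lambda\notin\R$, take real data in $S_\lambda$. From $W\le0$ and \eqref{eq:W} we get $\int_{t_0}^\infty E<\infty$. Following \cite[Appendix~I]{paek2026}, consider $M=\im(u\overline{\dot u})$. It satisfies $M(t_0)=0$ and $\dot M=(\im\lambda)|u|^2$, so $|M|$ is nondecreasing. It is also integrable, as $|M|\le E/(2|\mu|)$. Hence $M\equiv0$, and then $u\equiv0$.
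\end{proof}

\section{A Transient Bound Independent of the Eigenvalues}
\label{app:constant}
\begin{corollary}[Uniform constant]
Under the hypotheses of Theorem~\ref{thm:main}(b), the bound \eqref{eq:bound} holds with $C=t_0/2$.
\end{corollary}

\begin{proof}
For $\lambda\ge0$, write a solution of \eqref{eq:modal} as $y=y(t_0)\phi+\dot y(t_0)\psi$, where $\phi$ and $\psi$ are the real solutions with data $(1,0)$ and $(0,1)$. Lemma~\ref{lem:transient} gives $|\phi|\le1$. To bound $\psi$, we use the Lyapunov function of \cite{su2016}. With $z=2\psi+t\dot\psi$, we have $\dot z=-\lambda t\psi$ and
\[
\frac{d}{dt}\bigl(z^2+\lambda t^2\psi^2\bigr)=-2\lambda t\psi^2\le0 .
\]
Thus $|z|\le t_0$. Since $\frac{d}{dt}(t^2\psi)=tz$ and $\psi(t_0)=0$, it follows that $|\psi|\le t_0/2$. Hence $|y(t)|\le|y(t_0)|+\frac{t_0}{2}|\dot y(t_0)|$ for every mode, and the last paragraph of the proof of Theorem~\ref{thm:main} applies.
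\end{proof}

\end{document}
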